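# Minimax Optimal Causal Bandits with Capped Replay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal bandit is a bandit problem whose arms are interventions in a causal network. Prior work on general graphs has assumed that interventional distributions are known, restricted the mechanisms or interventions, or bounded only simple regret. We determine the minimax cumulative and simple regret, up to logarithmic factors, for a known graph with unknown probability tables and an arbitrary set of interventions. With $K$ interventions and $C$ table rows, a new algorithm has regret at most $13\sqrt{CT\log K}$ for every horizon $T$, whatever the depth of the graph. With $n$ variables, $m$ values per variable and in-degree $2\le d\le n/4$, the minimax regret has order $\min\{T,\sqrt{\Gamma T}\}$, where $\Gamma=\min\{K,\ nm^d\log K,\ nm^{d+1}\}$. The bounds match up to universal constants when $(nm^d)^2\le K\le e^m$.

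## 1 Causal Bandits

The mean reward of an intervention $a$ in a causal Bayesian network is
$$\mu(a)=\mathbb E[Y\mid \mathrm{do}(a)].$$
The network has variables $X=(X_1,\dots,X_n)$ in topological order, each with at most $m\ge2$ values, and $Y=X_n\in\{0,1\}$. The intervention fixes some of the variables. The others are drawn from their conditional probability tables.

Suppose a learner knows the graph and a set $\mathcal A$ of $K\ge2$ interventions, but none of the tables. In round $t$ it chooses $A_t\in\mathcal A$ and observes a fresh sample of $X$ under $\mathrm{do}(A_t)$. Let $\mu^*=\max_a\mu(a)$ and $\Delta(a)=\mu^*-\mu(a)$. The *regret* is
$$R_T=\mathbb E\sum_{t=1}^T\Delta(A_t).$$
The *simple regret* is $\mathbb E\Delta(\hat a)$ for an intervention $\hat a$ recommended after round $T$. Recommending $A_t$ for a uniformly random $t$ gives simple regret $R_T/T$. Logarithms are natural unless marked otherwise. Since $K$ can be as large as $(m+1)^n$, we never count $\log K$ among the logarithmic factors.

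A *row* is a variable together with a configuration of its parents. Let $J_v$ be the set of rows of $X_v$, let $P_j$ be the unknown distribution in row $j$, and let $C=\sum_v|J_v|\ge1$. If the in-degree is at most $d$, then $C\le nm^d$. Our upper bounds use only the following property.

> **(R)** There are disjoint sets $J_v$ and known maps $\ell_v(a,x_{<v})\in J_v\cup\{\circ\}$. Under $a$ and given $X_{<v}=x_{<v}$, the variable $X_v$ has law $P_j$ if $\ell_v(a,x_{<v})=j$, and a known law if $\ell_v(a,x_{<v})=\circ$. The reward is a known function $r(a,X)\in[0,1]$.

We say that a sample *uses* row $j\in J_v$ if $\ell_v=j$. We write $\mathbb E_a$ and $\mathbb V_a$ for expectation and variance under $a$, and $q_j(a)$ for the probability of using row $j$.

Property (R) allows randomized interventions, and interventions that react to earlier variables. It also allows hidden confounders, through the factorization of Tian and Pearl (2002). Suppose $X_v=\varphi_v(X_{\mathrm{pa}(v)},\xi_v)$, and the variables form known groups of size at most $k$ whose noise vectors are independent. Under $\mathrm{do}(a)$, the event $X_{<v}=x_{<v}$ places a separate condition on the noise of each group. If $X_v$ is not fixed by $a$, its conditional law therefore depends only on $x_{\mathrm{pa}(v)}$, on which earlier members $w$ of its group are not fixed, and on $(x_w,x_{\mathrm{pa}(w)})$ for those $w$. Taking this information as the row gives (R) with $C\le nm^d(1+m^{d+1})^{k-1}$.

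## 2 Sharing Data Between Interventions

A learner that ignores the graph can achieve regret $O(\sqrt{KT})$ (Audibert & Bubeck, 2009). Lattimore et al. (2016) introduced causal bandits in order to do better, by letting one intervention inform the estimates of others. For general graphs they assume that the law of the parents of $Y$ is known under every intervention. Lu et al. (2020) bound cumulative regret under the same assumption. Other work restricts interventions to single variables (Maiti et al., 2022), or restricts the mechanisms to be linear or generalized linear (Feng & Chen, 2023; Varici et al., 2023).

The closest results concern simple regret with binary variables. Yabe et al. (2018) allow unknown tables and any $\mathcal A$. They obtain $O(\sqrt{\gamma^*\log(KT)/T})$, where $\gamma^*$ is an instance-dependent quantity that they bound by $O(n^2)$ at constant in-degree. Sawarni et al. (2023) obtain $\tilde O(\sqrt{n/T})$ at constant in-degree, but their learner performs interventions outside $\mathcal A$. To our knowledge, the minimax rate for a learner confined to $\mathcal A$ has remained open for both kinds of regret.

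To see the difficulty, consider a long production line in which an intervention overrides some of the stations. Two interventions may never produce the same complete record, so importance sampling of whole records transfers nothing between them. They may still feed the same inputs to many of the same stations. One could estimate each station separately and add up the errors, as in analyses of factored MDPs (Osband & Van Roy, 2014; Tian et al., 2020). This gives regret that grows linearly in the number of stations. We will see that the correct dependence at constant $m$ and $d$ is its square root.

## 3 Capped Replay

In this report we prove two upper bounds, $13\sqrt{CT\log K}$ and $\tilde O(\sqrt{CmT})$. We then show that, together with the bounds $T$ and $O(\sqrt{KT})$, they give the minimax regret. The first bound rests on the following estimator, which we call *capped replay*.

Fix a distribution $\pi$ with full support on $\mathcal A$. Collect a batch of $B$ independent samples $(A^i,X^i)$ with $A^i\sim\pi$, and let $N_j$ be the number that use row $j$. Then
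$$N_j\sim\mathrm{Binomial}(B,q_j),\qquad q_j=\sum_a\pi(a)q_j(a).$$
For each $a\in\mathcal A$, create $B$ simulated samples, which we call *particles*. A particle $p$ has an intervention $a_p$ and an initial weight $W_0^p=1/B$. For $v=1,\dots,n$, extend all particles by one coordinate as follows.

1. For $j\in J_v$, let $Q_j(a)$ be the total weight $W_{v-1}^p$ of the particles of $a$ that use row $j$. Set
$$Q_j=\sum_a\pi(a)Q_j(a),\qquad \lambda_j=\min\Big\{1,\frac{2N_j}{BQ_j}\Big\},$$
with $\lambda_j=0$ if $Q_j=0$.
2. A particle using row $j$ receives weight $W_v^p=\lambda_jW_{v-1}^p$. It copies its coordinate $v$ from one of the $N_j$ real samples that use row $j$, chosen uniformly and independently.
3. A particle with $\ell_v=\circ$ keeps its weight and draws its coordinate independently from the known law.

If $N_j=0$, a particle using row $j$ gets weight zero and can be discarded. In the analysis we keep it and give it an independent draw from $P_j$, which does not affect the output.

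Write $x^p$ for the completed particle, and $p\in a$ for $a_p=a$. The lost weight and the estimate are
$$L(a)=1-\sum_{p\in a}W_n^p,\qquad \hat\mu(a)=\sum_{p\in a}W_n^p\,r(a,x^p)+L(a).$$
Thus lost weight earns the largest possible reward, and $\hat\mu(a)\in[0,1]$. The cap ensures that
$$\lambda_jQ_j=\min\{Q_j,\ 2N_j/B\}.\tag{1}$$

Building simulated samples from observed transitions is an established idea (Fonteneau et al., 2010), closely related to marginalized importance sampling (Xie et al., 2019). Rewarding missing data optimistically goes back at least to Brafman and Tennenholtz (2002). Our addition is the cap, which lets us control the dependence between the particles and the counts $N_j$.

We first compute the expectation of $\hat\mu$. For a function $f(a,x)\in[0,1]$, define the values and temporal-difference (TD) errors
$$V_v(a,x_{\le v})=\mathbb E_a[f(a,X)\mid X_{\le v}=x_{\le v}],\qquad \delta_v=V_v-V_{v-1}.$$
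These are defined at every history by the laws in (R), and are used only in the analysis. A superscript $p$ denotes evaluation at $(a_p,x^p)$. Let
$$M_f(a)=\sum_{v=1}^n\sum_{p\in a}W_v^p\delta_v^p.$$

**Theorem 1.** *For every $a$ we have $\mathbb EM_r(a)=0$ and*
$$\hat\mu(a)=\mu(a)+M_r(a)+b(a),\qquad 0\le b(a)\le L(a).$$

*Proof.* Let $\mathcal F_v$ be generated by the real interventions and the first $v$ coordinates of all real samples and particles. The counts $N_j$ for $j\in J_v$ and the weights $W_v^p$ are $\mathcal F_{v-1}$-measurable.

Given $\mathcal F_{v-1}$, the real coordinates $X_v^i$ are independent, and those using row $j$ have law $P_j$. Hence coordinate $v$ of each particle has the conditional law prescribed by (R). This gives two facts:
$$\mathbb E[\delta_v^p\mid\mathcal F_{v-1}]=0,\qquad x^p\text{ has the law of }X\text{ under }a_p.\tag{2}$$
The first implies $\mathbb EM_f(a)=0$.

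Next, note that $W_v^pV_v^p-W_{v-1}^pV_{v-1}^p=W_v^p\delta_v^p-(W_{v-1}^p-W_v^p)V_{v-1}^p$. Summing gives, for every $k\le n$,
$$\sum_{p\in a}W_k^pV_k^p=\mathbb E_af+\sum_{v\le k}\sum_{p\in a}W_v^p\delta_v^p-\sum_{v\le k}\sum_{p\in a}(W_{v-1}^p-W_v^p)V_{v-1}^p.\tag{3}$$
Take $f=r$ and $k=n$, and add $L(a)$ to both sides. We obtain the claimed identity with
$$b(a)=\sum_v\sum_{p\in a}(W_{v-1}^p-W_v^p)(1-V_{v-1}^p).$$
Weights never increase and values lie in $[0,1]$, so $0\le b(a)\le L(a)$. ∎

**Corollary 1.1.** *For every $a$, $\ \mu(a)\le\mathbb E\hat\mu(a)\le\mu(a)+\mathbb EL(a)$.*

The lower inequality holds however little probability $\pi$ gives to $a$.

## 4 Capped Replay has Bias and Variance Proportional to the Number of Rows

The next theorem is the central estimate of this report. On average over $\pi$, each row contributes $O(1/B)$ to the variance and to the bias, however rare the row is and wherever it lies in the graph.

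**Theorem 2.** *For every $\pi$ and $B\ge1$,*
$$\sum_a\pi(a)\,\mathbb E[M_r(a)^2]\le\frac{3C}{4B},\qquad \sum_a\pi(a)\,\mathbb EL(a)\le\frac{7C}{2B}.$$

We prepare for the proof with two lemmas. They compare variances one TD error at a time, using the fact that exact TD errors are uncorrelated with the past. Young (2019, Lemma 1 and Theorem 2) makes such a comparison for weights given by exact conditional probabilities. Here the weights are computed from the batch itself.

Let $(\sigma_v^p)^2=\mathbb E[(\delta_v^p)^2\mid\mathcal F_{v-1}]$. Since $V_v\in[0,1]$, we have $\sigma_v^p\le1/2$. By (2) and the orthogonality of martingale differences,
$$\mathbb E\sum_v(\sigma_v^p)^2=\mathbb V_{a_p}(f).\tag{4}$$
We write $p\to j$ when particle $p$ uses row $j$.

**Lemma 1.** *Let the coefficients $\alpha_v^p\ge0$ be bounded and $\mathcal F_{v-1}$-measurable. Then*
$$\mathbb E\Big[\Big(\sum_{v,p}\alpha_v^p\delta_v^p\Big)^2\Big]\le\mathbb E\sum_{v,p}(\alpha_v^p\sigma_v^p)^2+\mathbb E\sum_v\sum_{j\in J_v:\,N_j>0}\frac1{N_j}\Big(\sum_{p\to j}\alpha_v^p\sigma_v^p\Big)^2.$$

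*Proof.* Expand the square. Products of terms with different $v$ have expectation zero by (2).

Now fix $v$, condition on $\mathcal F_{v-1}$, and take $p\ne p'$. Their new coordinates are independent unless both use the same row $j$ and $N_j>0$. In that case they copy the same real sample with probability $1/N_j$, and otherwise copy independent samples. The choice of samples is independent of the values copied. By Cauchy–Schwarz,
$$\mathbb E[\delta_v^p\delta_v^{p'}\mid\mathcal F_{v-1}]\le\frac{\sigma_v^p\sigma_v^{p'}}{N_j}.$$
The second sum in the lemma bounds these cross terms. The first sum consists of the diagonal terms. ∎

**Lemma 2.** *For every $f$ with values in $[0,1]$,*
$$\mathbb E\Big[\Big(\sum_a\pi(a)M_f(a)\Big)^2\Big]\le\frac3B\sum_a\pi(a)\mathbb V_a(f).$$

*Proof.* Apply Lemma 1 with $\alpha_v^p=\pi(a_p)W_v^p$, which is at most $\pi(a_p)/B\le1/B$. By (1), $\sum_{p\to j}\alpha_v^p=\lambda_jQ_j\le2N_j/B$. Cauchy–Schwarz then gives
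$$\frac1{N_j}\Big(\sum_{p\to j}\alpha_v^p\sigma_v^p\Big)^2\le\frac2B\sum_{p\to j}\alpha_v^p(\sigma_v^p)^2.$$
The right side of Lemma 1 is therefore at most
$$\frac3B\,\mathbb E\sum_{v,p}\alpha_v^p(\sigma_v^p)^2\le\frac3B\sum_p\frac{\pi(a_p)}B\,\mathbb E\sum_v(\sigma_v^p)^2\overset{(a)}=\frac3B\sum_a\pi(a)\mathbb V_a(f),$$
where (a) uses (4) and the fact that each intervention has $B$ particles. ∎

In words, the noise in the replayed mixture has at most three times the variance of a Monte-Carlo average over the batch. We will apply this to the indicator of a single row.

*Proof (Theorem 2).* For the first inequality, apply Lemma 1 with $f=r$ and $\alpha_v^p=W_v^p\mathbf 1(p\in a)$. By (4), the diagonal sum is at most $\mathbb V_a(r)/B\le1/(4B)$. Since $\sigma_v^p\le1/2$ and $\lambda_jQ_j(a)\le1$, the term for row $j$ is at most $\lambda_jQ_j(a)/(4N_j)$. Averaging over $a$ and using (1),
$$\sum_a\pi(a)\mathbb E[M_r(a)^2]\le\frac1{4B}+\mathbb E\sum_{j:\,N_j>0}\frac{\lambda_jQ_j}{4N_j}\le\frac1{4B}+\frac C{2B}\le\frac{3C}{4B}.$$

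For the second inequality, (1) shows that
$$\sum_a\pi(a)L(a)=\sum_j(1-\lambda_j)Q_j=\sum_j\big(Q_j-2N_j/B\big)_+.\tag{5}$$
Fix $j\in J_v$. If $q_j=0$, then $Q_j=0$ almost surely by (2), so assume $q_j>0$.

Take $f=\mathbf 1(\ell_v=j)$. This function depends only on $a$ and $x_{<v}$, so its TD errors vanish from step $v$ onward. For $k=v-1$ the left side of (3) is $Q_j(a)$, and the sum subtracted on the right is nonnegative. Averaging over $a$ gives
$$Q_j\le q_j+\bar M,\qquad \bar M=\sum_a\pi(a)M_f(a).$$
Since $\mathbb V_a(f)\le q_j(a)$, Lemma 2 gives $\mathbb E[\bar M^2]\le3q_j/B$.

Let $Z=\bar M-2(N_j/B-q_j)$. The variance of $N_j/B$ is at most $q_j/B$. The triangle inequality in $L^2$, which needs no independence, gives
$$\mathbb E[Z^2]\le(\sqrt3+2)^2\,\frac{q_j}B\le\frac{14q_j}B.$$
Consequently,
$$\mathbb E\big(Q_j-2N_j/B\big)_+\le\mathbb E(Z-q_j)_+\overset{(a)}\le\frac{\mathbb E[Z^2]}{4q_j}\le\frac7{2B},$$
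where (a) follows from $(Z-2q_j)^2\ge0$. Summing over rows in (5) completes the proof. ∎

The proof shows why the cap costs little. It prevents any real observation from carrying much weight, which keeps the weight arriving at later rows from rising far above its true probability. Later rows therefore lose little weight to the cap.

## 5 Regret of the Exponential Weights Update

We now use capped replay inside exponential weights (Auer et al., 2002). Divide time into batches of length
$$B=\Big\lceil\sqrt{10CT/\log K}\,\Big\rceil.$$
In batch $i$, draw interventions independently from
$$\pi_i(a)\propto\exp\Big(\sum_{i'<i}\hat\mu_{i'}(a)\Big),$$
and compute $\hat\mu_i$ by capped replay from that batch alone. The whole run takes $O(nKT)$ particle steps and requires no probabilistic inference in the network.

As in implicit exploration (Kocák et al., 2014), the optimistic bias will be charged only to the interventions that the learner plays.

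**Theorem 3.** *Under (R), for every $T\ge1$, this algorithm satisfies*
$$R_T\le13\sqrt{CT\log K}.$$

*Proof.* Condition on the batches before $i$, and let $y=\hat\mu_i(a)-\mu(a)\in[-1,1]$. By Theorem 1, $\mathbb Ey\le\mathbb EL(a)$ and $y^2\le2M_r(a)^2+2L(a)$. Since $e^y\le1+y+\frac34y^2$ for $y\le1$,
$$\mathbb Ee^y\le1+\rho(a),\qquad \rho(a)=\tfrac52\mathbb EL(a)+\tfrac32\mathbb E[M_r(a)^2].$$
Theorem 2 gives $\sum_a\pi_i(a)\rho(a)\le10C/B$. Also $e^{-\Delta}\le1-\frac35\Delta$ on $[0,1]$. Hence
$$\mathbb E\sum_a\pi_i(a)e^{\hat\mu_i(a)-\mu^*}\le1-\frac35\sum_a\pi_i(a)\Delta(a)+\frac{10C}B.\tag{6}$$

Let $I=\lceil T/B\rceil$. We may assume that the last batch is completed, since this only increases regret. Define
$$\Phi_i=\log\sum_a\exp\Big(\sum_{i'\le i}(\hat\mu_{i'}(a)-\mu^*)\Big).$$
Then $\Phi_0=\log K$. Keeping only an optimal intervention in the sum and applying Corollary 1.1 gives $\mathbb E\Phi_I\ge0$.

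The increment $\Phi_i-\Phi_{i-1}$ is the logarithm of the sum on the left of (6). Using $\log x\le x-1$ and summing over batches,
$$0\le\log K-\frac35\,\mathbb E\sum_{i\le I}\sum_a\pi_i(a)\Delta(a)+\frac{10CI}B.$$
Multiply by $B$ and write $G=\sqrt{CT\log K}$. This gives
$$R_T\le\tfrac53(B\log K+10CI)\le\tfrac53\big(2\sqrt{10}\,G+\log K+10C\big).$$
If $T\ge169C\log K$, then $G\ge13\log K$ and $G\ge9C$, so the right side is at most $13G$. Otherwise $R_T\le T\le13G$. ∎

## 6 Regret with Small Alphabets

When $\log K$ is much larger than $m$, it is cheaper to learn the rows themselves. For this case we use optimism with a separate confidence set for each row. Let
$$h^2(P,P')=\sum_x\big(\sqrt{P(x)}-\sqrt{P'(x)}\big)^2,\qquad \beta=m\log(T+1)+\log(CT^2).$$
Before round $t$, let $N_j(t)$ be the number of observations of row $j$, and let $\hat P_j$ be their empirical law. Call a family of rows $P'$ *plausible* if $h^2(\hat P_j,P'_j)\le\beta/N_j(t)$ whenever $N_j(t)>0$. Write $\mu'$ for the mean reward under $P'$. The learner chooses the pair $(A_t,P')$ that maximizes $\mu'(A_t)$ among plausible $P'$.

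**Theorem 4.** *Under (R), for every $T\ge1$, this algorithm satisfies*
$$R_T\le1+12\sqrt{\beta CT(1+\log T)}.$$

The proof needs errors in different rows to add in squares. The following lemma is a form of Hellinger subadditivity (see Foster et al., 2021), which we prove directly.

**Lemma 3.** *For any family $P'$, let $H=\sum_jq_j(a)h^2(P_j,P'_j)$. Then $|\mu(a)-\mu'(a)|\le4\sqrt H$.*

*Proof.* Let $V'_v$ and $\delta'_v$ be the values and TD errors of $r$ under $P'$. Taking expectations under the true rows, set
$$F=\mathbb E_a\sum_v\big|\mathbb E_a[\delta'_v\mid X_{<v}]\big|,\qquad S=\mathbb E_a\sum_v(\delta'_v)^2.$$
Telescoping $V'_v$ gives $|\mu(a)-\mu'(a)|\le F$. Telescoping the identity
$$(V'_v-\tfrac12)^2-(V'_{v-1}-\tfrac12)^2=(\delta'_v)^2+2(V'_{v-1}-\tfrac12)\delta'_v$$
gives $S\le\frac14+F$.

Steps with a known law contribute nothing to $F$. At a history using row $j$, regard $\delta'_v$ as a function $g$ of $x_v$. Then $|g|\le1$, and $g$ has mean zero under $P'_j$. From $P'-P=(\sqrt{P'}-\sqrt P)^2+2\sqrt P(\sqrt{P'}-\sqrt P)$ we get
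$$|\mathbb E_{P_j}g|\le h^2(P_j,P'_j)+2h(P_j,P'_j)\sqrt{\mathbb E_{P_j}[g^2]}.$$
Summing over steps and applying Cauchy–Schwarz,
$$F\le H+2\sqrt{HS}\le H+\sqrt H+2\sqrt{HF}\le3H+\sqrt H+F/2.$$
Thus $F\le6H+2\sqrt H$, which is at most $4\sqrt H$ when $\sqrt H\le1/4$. For larger $H$ the claim is trivial. ∎

*Proof (Theorem 4).* We may generate the successive observations of each row in advance, as an i.i.d. sequence. For $N$ such observations, the method of types gives
$$\mathbb P\big(\mathrm{KL}(\hat P_j\|P_j)>\beta/N\big)\le(N+1)^me^{-\beta}$$
(Cover & Thomas, 2006, Theorem 11.2.1). Since $h^2\le\mathrm{KL}$, a union bound over $j$ and $N\le T$ shows that the true rows are always plausible with probability at least $1-1/T$. The complementary event contributes at most $1$ to the regret.

On the good event, $\mu'(A_t)\ge\mu^*$. The triangle inequality for $h$ gives $h^2(P_j,P'_j)\le8\beta/(N_j(t)+1)$. This also holds when $N_j(t)=0$, because $h^2\le2$. Lemma 3 and Cauchy–Schwarz now give
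$$R_T\le1+4\Big(8\beta T\ \mathbb E\sum_{t,j}\frac{q_j(A_t)}{N_j(t)+1}\Big)^{1/2}.$$
Inside the expectation we can replace $q_j(A_t)$ by the indicator that round $t$ uses row $j$. Each row then contributes a harmonic sum, which is at most $1+\log T$. ∎

## 7 The Upper Bounds are Minimax Optimal

We return to ordinary networks, with no confounders, interventions that fix variables, and a binary reward node. Let $R^*$ be the largest minimax regret over graphs with $n$ variables, at most $m$ values per variable and in-degree at most $d$, and over sets of at most $K$ interventions. Define $R^*_{\rm simple}$ in the same way for simple regret. Put
$$\bar C=nm^d,\qquad \Gamma=\min\{K,\ \bar C\log K,\ \bar Cm\}.$$

**Theorem 5.** *There are universal constants $c,c'>0$ such that, for $2\le d\le n/4$, $\ 2\le K\le(m+1)^n$ and every $T\ge1$,*
$$c\min\Big\{T,\sqrt{\Gamma T/\log\bar C}\Big\}\le T R^*_{\rm simple}\le R^*\le c'\log(\bar CT)\min\big\{T,\sqrt{\Gamma T}\big\}.$$
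*If $\bar C^2\le K\le e^m$, both $\log\bar C$ and $\log(\bar CT)$ can be replaced by $1$.*

For the lower bound we hide one good row among many, and make each row expensive to test. Dividing the arms into blocks in this way is familiar from bandits with expert advice (Seldin & Lugosi, 2016). A test that detects a departure from uniformity need not learn the row, so we make all rows equally far from uniform. The next lemma does this by an argument in the style of soft covering (Wyner, 1975).

For $\theta,\theta'\in\{\pm1\}^s$ and $\varepsilon\in(0,1]$, define
$$\langle\theta,\theta'\rangle=\frac1s\sum_k\theta_k\theta'_k,\qquad P_\theta(k,y)=\frac{1+\varepsilon y\theta_k}{2s}\quad\text{on }\{1,\dots,s\}\times\{\pm1\}.$$
For a set $\Theta$, let $P^t_\Theta$ be the law of $t$ independent draws from $P_\theta$, where $\theta$ is chosen once, uniformly from $\Theta$.

**Lemma 4.** *If $t\varepsilon^2\le s/500$, there are nonempty sets $\Theta_0,\Theta_1\subseteq\{\pm1\}^s$ such that:*

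1. *$|\Theta_1|\le e^{s/8}$;*
2. *$\langle\theta,\theta'\rangle\le1/2$ for all $\theta\in\Theta_0$ and $\theta'\in\Theta_1$;*
3. *the total variation distance between $P^t_{\Theta_0}$ and $P^t_{\Theta_1}$ is at most $1/4$.*

*Proof.* Let $\Lambda_\theta$ be the density of $t$ draws from $P_\theta$ with respect to the uniform law. In $L^2$ of that law, $\|\Lambda_\theta\|^2=(1+\varepsilon^2)^t\le e^{s/500}$. Total variation distance is at most half the $L^2$ distance between densities.

If $s\le30$, take $\Theta_1=\{\theta\}$ and $\Theta_0=\{-\theta\}$ for any $\theta$. Each of the two laws is within $\frac12\sqrt{e^{0.06}-1}\le1/8$ of uniform, which proves the claim.

Now let $s>30$. By Hoeffding's inequality, at most a fraction $e^{-s/8}$ of the cube has inner product above $1/2$ with a given vector. Greedy selection therefore finds at least $e^{s/8}$ vectors with pairwise inner products at most $1/2$.

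From these vectors form $N=\lfloor e^{s/8}/2\rfloor\ge e^{s/8}/4$ disjoint pairs $(\theta^i,\bar\theta^i)$. For each pair, let an independent fair sign $\zeta_i$ decide which member goes to $\Theta_1$ and which to $\Theta_0$. Then
$$\mathbb E_\zeta\Big\|\frac1N\sum_i\zeta_i(\Lambda_{\theta^i}-\Lambda_{\bar\theta^i})\Big\|^2=\frac1{N^2}\sum_i\|\Lambda_{\theta^i}-\Lambda_{\bar\theta^i}\|^2\overset{(a)}\le\frac{2e^{s/500}}N\le8e^{-0.123s}\le\frac14,$$
where (a) uses the nonnegativity of densities. Some choice of signs thus has $L^2$ distance at most $1/2$. ∎

Thus, with too few samples to identify $\theta$, a learner cannot even tell which of the two sets contains it.

*Proof (Theorem 5).* The upper bound combines Theorems 3 and 4 with the bounds $T$ and $O(\sqrt{KT})$. When $\log K\le m$, Theorem 4 is not needed, and no logarithmic factor appears. The middle inequality was noted in Section 1. It remains to bound the simple regret from below.

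*The network.* Set
$$u=\lfloor n/8\rfloor,\qquad D=\min\{K,um^d\}\ge2,$$
$$s=\max\Big\{1,\ \min\big\{\lfloor m/2\rfloor,\ u\lfloor\log_2m\rfloor,\ \lfloor\log(K/D)\rfloor\big\}\Big\}.$$
Let $t=\lfloor8T/D\rfloor$ and $\varepsilon^2=\min\{1,sD/(4000T)\}$. Then $t\varepsilon^2\le s/500$, so Lemma 4 supplies $\Theta_0$ and $\Theta_1$. Identify the $2s$ symbols $(k,y)$ with distinct elements of $\mathbb Z_m$. The network has the following variables.

- Roots $Z_1,\dots,Z_d$, and variables $U_1,\dots,U_u$ that each have these roots as parents.
- A chain of two-input adders computing $U=\sum_iU_i \bmod m$.
- Roots $F_1,\dots,F_u$, each encoding up to $\lfloor\log_2m\rfloor$ designated coordinates of a vector $\psi\in\{\pm1\}^s$.
- Binary variables $G_i$ with parents $U$ and $F_i$. We set $G_i=1$ exactly when $U=(k,\psi_k)$ for a coordinate $k$ encoded by $F_i$.
- A chain of two-input OR gates computing $Y=\max_iG_i$.

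This uses at most $d+5u\le n$ variables, with in-degree at most $d$. Add isolated variables to reach $n$.

*The interventions.* Choose $D$ of the $um^d$ rows belonging to the variables $U_i$. For each chosen row $j=(i,z)$ and each $\psi\in\Theta_1$, define an intervention $(j,\psi)$. It sets $Z=z$, sets $U_{i'}=0$ for $i'\ne i$, and encodes $\psi$ in the roots $F_1,\dots,F_u$. There are at most $K$ interventions, because $|\Theta_1|=1$ when $s=1$ and $|\Theta_1|\le e^s\le K/D$ otherwise.

Give each chosen row $j$ a law $P_{\theta(j)}$. Playing $(j,\psi)$ reveals one draw from this row and nothing else. Its mean reward is
$$\mu(j,\psi)=\tfrac12\big(1+\varepsilon\langle\theta(j),\psi\rangle\big).$$

*The testing argument.* Under $\mathbb P_0$, draw all the $\theta(j)$ independently and uniformly from $\Theta_0$. Define $\mathbb P_j$ in the same way, except that $\theta(j)$ is uniform on $\Theta_1$. Under $\mathbb P_j$ the best mean is $(1+\varepsilon)/2$, and every intervention belonging to another row has gap at least $\varepsilon/4$.

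Fix a learner. Let $E_j$ be the event that it samples row $j$ at most $t$ times and recommends an intervention belonging to another row. Generate the draws of each row in advance. Then $E_j$ is determined by the learner's randomness, the draws of the other rows, and the first $t$ draws of row $j$. Lemma 4 gives $\mathbb P_j(E_j)\ge\mathbb P_0(E_j)-1/4$.

In any run, at most $T/(t+1)+1\le D/8+D/2$ of the events $E_j$ fail. Hence
$$\frac1D\sum_j\mathbb P_j(E_j)\ge\frac38-\frac14=\frac18.$$
Some fixed choice of tables therefore has simple regret at least
$$\frac\varepsilon{32}=\frac1{32}\min\Big\{1,\sqrt{\frac{sD}{4000T}}\Big\}.\tag{7}$$

*Comparing $sD$ with $\Gamma$.* If $K\le um^d$, then $sD\ge K\ge\Gamma$. Otherwise $\bar C/16\le D\le\bar C$, and there are two cases.

If $K<\bar C^2$, then $\Gamma\le2\bar C\log\bar C\le32\,sD\log\bar C$.

If $K\ge\bar C^2$, then $\log(K/D)\ge\frac12\log K$. Also $u\lfloor\log_2m\rfloor=\Omega(\log K)$, because $K\le(m+1)^n$. Thus $s=\Omega(\min\{m,\log K\})$ and $sD=\Omega(\Gamma)$.

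Substituting into (7) proves both forms of the lower bound. ∎

For binary variables, Theorem 5 says that the minimax regret is $\tilde\Theta(\sqrt{\min\{K,n2^d\}\,T})$ once this is below $T$. In particular, the rate $\tilde O(\sqrt{n/T})$ for simple regret at constant in-degree is optimal, and it needs no interventions outside $\mathcal A$.

## 8 Conclusion

We have determined the minimax cumulative and simple regret of causal bandits with unknown tables and arbitrary intervention sets, at every horizon and up to logarithmic factors. Each table row costs about $\min\{m,\log K\}$ times as much as an arm of an ordinary bandit, measured in samples. The depth of the graph carries no further cost. The upper bounds also hold with hidden confounders, for the larger row count given in Section 1.

The results have several limitations. The graph must be known. The rates are worst-case over graphs and tables, so instance-dependent guarantees such as those of Lattimore et al. (2016) and Yabe et al. (2018) can be better on particular networks. Capped replay takes time linear in $K$, and we make no claim that the optimization in Section 6 is efficient. Finally, a logarithmic gap remains when $K>e^m$, and when $K$ lies between $\bar C$ and $\bar C^2$. Closing it, and finding the rate for each individual graph, are natural directions for future work.
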